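# Trigonometric Quadrature Fourier Features for Non-Separable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trigonometric Quadrature Fourier Features (TQFF) of Li, Balakirsky and Mak reproduce a stationary kernel on a grid of $n^d$ inputs with exactly $n^d$ features, provided that the spectral weight factors across coordinates. We determine the cost of dropping this assumption. For a positive analytic weight in dimension $d\ge2$, an explicit positive rule attains relative spectral error $\epsilon$ with
$$n^d+O\big(n^{d-2}\log^2(1/\epsilon)\big)$$
features. In the plane, the overhead therefore does not grow with the grid. By contrast, equispaced features and circulant embedding need an overhead of order $n^{d-1}\log(1/\epsilon)$ for Matérn kernels. We then show that our overhead is optimal in both $n$ and $\epsilon$: a single analytic weight forces it on every positive rule. Matching bounds also hold for weights of finite smoothness.

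## 1 INTRODUCTION

Gaussian process (GP) regression has cubic cost in the number of observations. Fourier features reduce this cost by replacing the spectral measure of a stationary kernel with finitely many atoms. The atoms may be sampled (Rahimi and Recht, 2007), taken from Gaussian quadrature (Dao et al., 2017; Mutný and Krause, 2018), or placed on an equispaced grid (Barnett et al., 2023).

Li, Balakirsky and Mak (2024) instead use Gaussian quadrature for cosine polynomials. Their Proposition 2 has a notable consequence. On a grid of $n^d$ inputs, TQFF reproduces the covariance matrix of the truncated kernel with $n^d$ features, which is the rank of that matrix. However, the rule is a tensor product, and their Assumption 1(b) requires a product spectral density. This excludes isotropic Matérn kernels, as well as squared exponential kernels with a non-diagonal metric.

This paper asks how many features beyond $n^d$ are needed without that assumption. The standard remedy pads the grid by the correlation range, at a cost proportional to its surface area $n^{d-1}$. We show that the surface cost can be removed, and that the remaining cost, of order $n^{d-2}$, in general cannot. Our rule is a slightly rotated lattice, warped by the partial Hilbert transforms of the log-weight. The lower bound comes from correlations across a corner of the grid.

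## 2 BACKGROUND

### 2.1 Fourier Feature Approximation

Throughout, $d\ge2$ and $|\cdot|$ is the maximum norm on vectors. We write $d\omega$ for the uniform probability measure on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and $\hat g(\tau)=\int g\,e^{-i\tau\cdot\omega}d\omega$.

Let $k(\tau)=\int e^{i\tau\cdot\omega}d\mu(\omega)$ be a real stationary kernel. Reducing $\mu$ modulo $2\pi$ gives
$$k(\tau)=\int_{\mathbb T^d}e^{i\tau\cdot\omega}w(\omega)\,d\omega,\qquad \tau\in\mathbb Z^d,$$
where we assume that the even *weight* $w$ is positive and continuous. In Li et al. (2024), $\tau$ is the rescaled lag $\gamma(x-x')/\theta$ and $\mu$ is truncated to $[-\pi,\pi]^d$. We do not need to truncate.

A *rule* is a measure $\nu=\sum_{s=1}^Na_s\delta_{\omega_s}$ on $\mathbb T^d$ with $a_s>0$. Its kernel is $\tilde k(\tau)=\sum_sa_se^{i\tau\cdot\omega_s}$. An even rule gives $N$ real features on $\mathbb Z^d$: a cosine and a sine for each pair $\pm\omega_s$, and one cosine when $\omega_s=-\omega_s$.

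### 2.2 Trigonometric Exactness

Let $\mathcal B=\{0,\dots,n-1\}^d$. Let $K$ and $\tilde K$ be the covariance matrices of $k$ and $\tilde k$ on $\mathcal B$.

**Definition 2.1 (Exactness and Excess).** A rule is *$\epsilon$-exact* if
$$(1-\epsilon)K\preceq\tilde K\preceq(1+\epsilon)K.$$
The *excess* $E_\epsilon(w,n)$ is the least value of $N-n^d$ over even $\epsilon$-exact rules.

For $\epsilon=0$ this is trigonometric exactness of degree $n-1$. Since $K$ is nonsingular, the excess is nonnegative for $\epsilon<1$. TQFF shows that $E_0(w,2L)=0$ for product weights.

For any weight, Richter's (1957) theorem integrates an $m$-dimensional space of real functions exactly with at most $m$ positive atoms. Applying it to the cosines of degree below $n$ and symmetrizing gives
$$E_\epsilon(w,n)\le(2n)^d. \tag{1}$$

Definition 2.1 also rules out variance starvation on the grid. A posterior variance is the minimum, over linear predictors, of a quadratic form in $K$ plus a noise term. Hence, for any design in $\mathcal B$ and any noise level, all posterior variances in $\mathcal B$ are correct to a factor $1\pm\epsilon$.

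### 2.3 Drawbacks of Lattice Rules

A *lattice rule* has nodes forming a coset of a finite subgroup of $\mathbb T^d$, with arbitrary weights. Equispaced grids on $\mathbb T^d$ and circulant embeddings are examples. The usual aliasing argument shows that all such rules pay a surface cost.

**Proposition 1 (Cost of Padding).** *Suppose that $c_1e^{-\rho_1|\tau|}\le |k(\tau)|\le c_2e^{-\rho_2|\tau|}$ on $\mathbb Z^d$ with positive constants, as holds for Matérn kernels. There is $c>0$ such that, for large $n$ and small $\epsilon$, every $\epsilon$-exact lattice rule has*
$$N\ge n^d+c\,n^{d-1}\min\{n,\log(1/\epsilon)\}.$$

## 3 RELATED WORK

**Fourier features and periodization.** Circulant embedding (Dietrich and Newsam, 1997) and equispaced features are analyzed by Bachmayr et al. (2020) and Barnett et al. (2023). To our knowledge, padding gives the best previous count for general smooth non-product weights. For analytic weights this count is $(n+O(\log(1/\epsilon)))^d$. Spectral approximation by Fourier features was studied by Avron et al. (2017), and general sparsification (Batson et al., 2012) gives $O(n^d/\epsilon^2)$ nodes. Huang (2026) relates the leading-order redundancy of cubature to tiling. Here the leading term is $n^d$, and the question concerns the next one.

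**Constructions of cubature rules.** Each of our two ingredients has a precedent. In one dimension, the phase equation for Gaussian nodes comes from the Bernstein–Szegő theory (Szegő, 1939). Van Diejen and Emsiz (2019, 2021) use nodes defined by such equations for exact cubature of symmetric functions. The link between lattice rules and lattice packings is classical (see Kuperberg, 2006), and our planar lattice is that of the Pythagorean tiling by two sizes of squares. We have not found these ingredients combined for general weights.

**Lower bounds.** Rank arguments for the number of nodes appear in Möller (1976) and in the commuting extensions of Degani et al. (2005). Correlation across a corner is central to the work of Geronimo and Woerdeman (2004) on two-variable autoregressive filters. Our proof uses both ideas. The added difficulty is that the relevant Schur complement involves moments that exactness leaves unspecified.

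## 4 WARPED TRIGONOMETRIC QUADRATURE FOURIER FEATURES

We state the rule, its error bound, and the matching lower bound. Proofs are in Appendix A.

### 4.1 Kernel Assumptions

Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing and subadditive, with $\varphi(0)=0$. Then
$$\|g\|_\varphi=\sum_{\tau\in\mathbb Z^d}|\hat g(\tau)|\,e^{\varphi(|\tau|)}$$
is a submultiplicative norm.

**Assumption 1.** *The weight lies in the class $\mathcal W(\varphi,B)$ of positive even functions with $\|\log w\|_\varphi\le B$, where $B>0$.*

Every positive real-analytic weight satisfies this with $\varphi(x)=\rho x$, for some $\rho$ and $B$. This covers Matérn and squared exponential kernels with any metric. The choice $\varphi(x)=\beta\log(1+x)$ describes finite smoothness.

### 4.2 The Quadrature Rule

For a real even function $f$, its Hilbert transform in coordinate $j$ is
$$H_jf(\omega)=\sum_\tau\operatorname{sgn}(\tau_j)\hat f(\tau)\sin(\tau\cdot\omega).$$
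The function $f\pm iH_jf$ has Fourier coefficients $(1\pm\operatorname{sgn}\tau_j)\hat f(\tau)$, so its spectrum lies in $\{\pm\tau_j\ge0\}$.

Given $f$, an odd map $\psi:\mathbb T^d\to\mathbb R^d$ and an integer matrix $M$, define nodes and weights by
$$M\omega_s+\psi(\omega_s)\equiv(\pi,\dots,\pi)\pmod{2\pi},\qquad a_s=\frac{e^{f(\omega_s)}}{\det\big(M+D\psi(\omega_s)\big)}. \tag{2}$$

The *warped TQFF of order $r$* is the rule (2) with the following choices:

- $f$ is the Fourier series of $\log w$, truncated to $|\tau|\le r$;
- $\psi=(H_1f,\dots,H_df)$;
- $M=nI+rA$, where $A$ is the skew-symmetric matrix $A_{ij}=\operatorname{sgn}(j-i)\min(i,j)$.

The one-dimensional analogue of (2) is Szegő's asymptotic equation for the TQFF nodes.

The error of (2) is a sum of aliases, one for each translate $\mathcal B+M^{\mathsf T}m$. The warp $\psi$ cancels exactly the $2d$ aliases across the faces of $\mathcal B$. The term $rA$ moves all other translates a distance $r$ away. Since $A$ is skew-symmetric, this changes the node count $\det M$ only at second order in $r/n$.

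### 4.3 Error Bound

**Proposition 2 (Warped TQFF Error Bound).** *Let $w\in\mathcal W(\varphi,B)$, let $r\ge1$ be an integer, and let $n\ge4d(d+3B)r$. The warped TQFF of order $r$ is an even rule with*
$$N=\det(nI+rA)\le n^d+\tfrac16d^4r^2n^{d-2},$$
*and it is $\epsilon$-exact with $\epsilon=3^de^{(3d+4)B}e^{-\varphi(r)}$.*

The count is $n^2+r^2$ for $d=2$ and $n^3+6r^2n$ for $d=3$. Each node is the fixed point of $\omega\mapsto M^{-1}(\theta-\psi(\omega))$ for some $\theta\in(\pi+2\pi\mathbb Z)^d$. This map has Lipschitz constant at most $1/12$.

Approximating $\log w$ uniformly by a trigonometric polynomial shows that $E_\epsilon(w,n)=O(n^{d-2})$ for *every* positive continuous weight and fixed $\epsilon>0$.

### 4.4 Optimality

The next bound allows arbitrary nodes and arbitrary positive weights.

**Proposition 3 (Lower Bound).** *There is $c_0=c_0(B)>0$ with the following property. For each integer $r\ge14$, there is $w\in\mathcal W(\varphi,B)$ such that, for all $n\ge3r$, every $c_0e^{-\varphi(r)}$-exact rule has*
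$$N\ge n^d+(r/28)^2\,n^{d-2}.$$

Thus an error of order $e^{-\varphi(r)}$ costs of order $r^2n^{d-2}$ extra features, for every decay profile $\varphi$. In the analytic case, one weight is extremal at all accuracies. This is our main result.

**Proposition 4 (Sharp Excess).** *Let $\varphi(x)=\rho x$ with $\rho>0$. There are $\epsilon_0>0$ and $w_*\in\mathcal W(\varphi,B)$ such that, for all $n\ge42$ and $0\le\epsilon\le\epsilon_0$,*
$$E_\epsilon(w_*,n)\asymp\sup_{w\in\mathcal W(\varphi,B)}E_\epsilon(w,n)\asymp n^{d-2}\min\{n,\log(1/\epsilon)\}^2.$$
*For $\varphi(x)=\beta\log(1+x)$ with $\beta>0$, the supremum is instead of order $n^{d-2}\min\{n,\epsilon^{-1/\beta}\}^2$. All constants depend only on $d$, $B$, and $\rho$ or $\beta$.*

One might expect every non-product weight to have positive excess at small fixed $\epsilon$ and large $n$. This is false.

**Proposition 5 (Non-Product Weights Without Excess).** *For $d=2$ there are a positive analytic non-product weight $w$ and a constant $C$ such that $E_{Ce^{-n}}(w,n)=0$ for all large $n$.*

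### 4.5 Inputs Off the Grid

For real lags, take $\omega_s\in(-\pi,\pi]^d$ and set $\tilde k(\tau)=\sum_sa_s\cos(\tau\cdot\omega_s)$.

**Proposition 6 (Real Lags).** *Let $\nu$ be $\epsilon$-exact with $\epsilon\le1$. Let $0<\alpha\le1$, and let $q\ge1$ be an integer. For all $\tau\in\mathbb R^d$ with $|\tau|\le n-1-q$,*
$$|k(\tau)-\tilde k(\tau)|\le C_d\Big[\big(q^{d/2}\epsilon+qe^{-\alpha q}\big)k(0)+\mu\{|\omega|>\pi-3\alpha\}\Big].$$

The last term is a spectral truncation error. The margin $q$ does not depend on the correlation range of the kernel.

We prove this directly because Proposition 3 of Li et al. (2024) fails as stated. For the uniform density on $[-\pi,\pi]$ with $\gamma=\theta=1$, their bound decays exponentially in $L$. But TQFF is then the midpoint rule, whose error at lag $1/2$ is $\big(2L\sin\frac{\pi}{4L}\big)^{-1}-\frac2\pi\sim\frac{\pi}{48L^2}$.

## 5 AN EXACTLY SOLVABLE EXAMPLE

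For fields that are autoregressive along diagonals, the rule has no error.

**Proposition 7 (Exact Rules).** *Let $d=2$ and $w=|\phi(e^{i(\omega_1+\omega_2)})|^{-2}$, where $\phi$ is a real polynomial of degree at most $r$ with no zeros in the closed unit disc. Take $f=\log w$ without truncation, $\psi_j=H_jf$, and $M=nI+rA$. If $n\ge r$ and $n>\sup\|D\psi\|$, then (2) is $0$-exact with $n^2+r^2$ nodes.*

For example, let $k(\tau)=\kappa^{|\tau_1|}\mathbf 1\{\tau_1=\tau_2\}$ with $0<\kappa<1$. Then $r=1$. Writing $u=\omega_1+\omega_2$,
$$w=\frac{1-\kappa^2}{1-2\kappa\cos u+\kappa^2},\qquad \psi_1=\psi_2=2\arctan\frac{\kappa\sin u}{1-\kappa\cos u},\qquad a_s=\frac{w(\omega_s)}{(n-1)^2+2n\,w(\omega_s)}.$$
The hypothesis holds for $n>4\kappa/(1-\kappa)$. With $\kappa=0.9$ and $n=200$, the rule is exact with $40{,}001$ features.

An equispaced $n_1\times n_2$ grid has $|\tilde k(j,j)|=|\tilde k(j-n_1,j)|$, and similarly for $n_2$. Taking $j=n_1-199$ shows that $\epsilon=10^{-6}$ already requires $n_1,n_2\ge324$, or at least $104{,}976$ features.

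## 6 DISCUSSION

For analytic weights, removing the product assumption from TQFF costs of order $n^{d-2}\log^2(1/\epsilon)$ features in the worst case, until $\log(1/\epsilon)$ reaches order $n$. Padding the faces of the grid is unnecessary.

The results have several limitations. The lower bound is a worst-case statement, as Proposition 5 shows it must be, and we do not know whether Matérn weights attain it. Optimality is proved for grid inputs only. The constant in Proposition 2 is exponential in $dB$, and the warped nodes call for a nonuniform FFT. We have not run numerical experiments. It would be interesting to characterize the weights without excess, and to determine the leading constant in Proposition 4.

# Supplementary Material

## A PROOFS

### A.1 An Aliasing Formula

**Lemma A.1.** *Let $f$ be smooth, real and even, and let $\psi$ be smooth, real and odd. Let $M-nI$ be a skew-symmetric integer matrix, and suppose that $\sup\|D\psi\|<n$. Then (2) is an even rule with $\det M$ nodes. With $h_m=e^{f+im\cdot\psi}$,*
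$$\tilde k(\tau)=\sum_{m\in\mathbb Z^d}(-1)^{m_1+\dots+m_d}\,\hat h_m(-\tau-M^{\mathsf T}m),\qquad\tau\in\mathbb Z^d. \tag{3}$$

*Proof.* Put $\Theta(\omega)=M\omega+\psi(\omega)$. The symmetric part of $D\Theta$ is uniformly positive definite. Hence $\Theta$ is a diffeomorphism of $\mathbb R^d$ with $\det D\Theta>0$. Since $\Theta(\omega+2\pi u)=\Theta(\omega)+2\pi Mu$ for $u\in\mathbb Z^d$, it induces a covering of $\mathbb T^d$ of degree $\det M$. The rule is even because $\Theta$ is odd.

For smooth $g$, define the smooth function
$$\Gamma(\theta)=\sum_{\omega\in\mathbb T^d:\ \Theta(\omega)\equiv\theta}\frac{g(\omega)}{\det D\Theta(\omega)}.$$
A change of variables gives $\hat\Gamma(-m)=\int g\,e^{im\cdot\Theta}d\omega$. Take $g=e^{f+i\tau\cdot\omega}$ and evaluate the Fourier series of $\Gamma$ at $(\pi,\dots,\pi)$. ∎

Below, the total size of the $m$-th alias is denoted by
$$R_m=\sum_{|\tau|<n}|\hat h_m(-\tau-M^{\mathsf T}m)|.$$

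### A.2 Proof of Proposition 1

Let $\Lambda\subset\mathbb Z^d$ be the annihilator of the subgroup. It has index $N$, and $|\tilde k|$ is $\Lambda$-periodic. Exactness gives $|\tilde k(\tau)-k(\tau)|\le\epsilon k(0)$ for $|\tau|<n$.

Suppose that $0\ne\lambda\in\Lambda$ and $|\lambda|<n+r$, where $r<n$. If $|\lambda|<n$, then
$$\min w\le k(0)-|k(\lambda)|\le2\epsilon k(0),$$
which fails for small $\epsilon$. Otherwise, clip the coordinates of $\lambda$ to $[-(n-1),n-1]$ to obtain $\lambda'$. The lags $\lambda-\lambda'$ and $-\lambda'$ are congruent modulo $\Lambda$, with $|\lambda-\lambda'|\le r$ and $|\lambda'|=n-1$. Thus
$$c_1e^{-\rho_1r}\le c_2e^{-\rho_2(n-1)}+2\epsilon k(0).$$
This fails for $r=\lceil c\min\{n,\log(1/\epsilon)\}\rceil$ with $c$ small. The points of $\{0,\dots,n+r-1\}^d$ are then distinct modulo $\Lambda$, so $N\ge(n+r)^d$. ∎

### A.3 Proof of Proposition 2

Each entry of $D\psi$ is at most $rB$ in modulus. So $\|D\psi\|\le drB\le n/12$, and Lemma A.1 applies.

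**Number of nodes.** Let $\pm i\lambda_l$ be the nonzero eigenvalues of $A$. Then $\sum_l\lambda_l^2=\sum_{i<j}i^2=d^2(d^2-1)/12$. Using $e^x\le1+2x$ on $[0,1]$,
$$\det M=n^d\prod_l\Big(1+\frac{r^2\lambda_l^2}{n^2}\Big)\le n^d\Big(1+\frac{d^4r^2}{6n^2}\Big).$$

**Decay of the aliases.** Let $\varphi_r(x)=\varphi(x)+x/r$. The functions $f$ and $\psi_j$ have degree at most $r$, so their $\varphi_r$-norms are at most $eB\le3B$. Hence
$$\|h_m\|_{\varphi_r}\le e^{3B(1+d|m|)}. \tag{4}$$

**Face neighbours.** Let $m=e_j$. The spectrum of $h_m=e^{f+iH_jf}$ lies in $\{\tau_j\ge0\}$. The $j$-th coordinate of $-\tau-M^{\mathsf T}m$ is $-\tau_j-n\le-1$. Thus $R_{e_j}=0$, and likewise $R_{-e_j}=0$.

**Other neighbours.** Let $|m|=1$, with support $s_1<s_2<\cdots$ of size at least two. We claim that $Am$ does not vanish on the whole support. Indeed, $(Am)_{s_1}=s_1\sum_{l\ge2}m_{s_l}$. If this is zero, then
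$$(Am)_{s_2}=-s_1m_{s_1}+s_2\sum_{l\ge3}m_{s_l}=-s_1m_{s_1}-s_2m_{s_2}\ne0.$$
The integers $m_j(Am)_j$ are therefore not all zero, and they sum to zero by skew-symmetry. So $m_j(Am)_j\le-1$ for some $j$. Since $M^{\mathsf T}m=nm-rAm$, we get $|M^{\mathsf T}m|\ge n+r$. By (4),
$$R_m\le e^{3B(d+1)}e^{-\varphi(r)}.$$
There are $3^d-1-2d$ such vectors $m$.

**Distant aliases.** Let $|m|=q\ge2$. The absolute row sums of $A$ are at most $d^2/2$, and $n\ge2d^2r$, so $|M^{\mathsf T}m|\ge3nq/4$. For $|\tau|<n$ this gives $|\tau+M^{\mathsf T}m|\ge nq/4\ge r$. There are at most $3^{dq}$ such $m$, and
$$n/(4r)\ge3Bd+d^2\ge3Bd+d\log3+\log2.$$
Hence
$$\sum_{|m|\ge2}R_m\le e^{-\varphi(r)}\sum_{q\ge2}3^{dq}e^{3B(1+dq)-nq/(4r)}\le e^{3B}e^{-\varphi(r)}.$$

**Conclusion.** The term $m=0$ in (3) is the kernel of the weight $e^f$. In the unweighted norm $\|\cdot\|_0$,
$$\|e^f-w\|_0\le e^B\|f-\log w\|_0\le Be^Be^{-\varphi(r)}.$$
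Adding the contributions,
$$\|\tilde K-K\|\le\sum_{|\tau|<n}|\tilde k(\tau)-k(\tau)|\le3^de^{3B(d+1)}e^{-\varphi(r)}.$$
Since $K\succeq e^{-B}I$, the claim follows. ∎

### A.4 The Corner Lemma

For an integer $t\ge1$, put
$$v_t(\omega)=2\sum_{j=3}^{14}\cos\big(jt(\omega_1-\omega_2)\big).$$

**Lemma A.2.** *There is an absolute constant $\eta\in(0,1/100]$ with the following property. Let $n\ge30t$ and $0<\delta\le\eta$. Let $g$ be a real cosine polynomial in $\omega_1-\omega_2$ of degree at most $t$, with $\|g\|_\infty\le\eta$. If*
$$\|1/w-(1+g+\delta v_t)\|_\infty\le\eta\delta,$$
*then every $\eta\delta$-exact rule for $w$ has $N\ge n^d+t^2n^{d-2}$.*

*Proof.* Matrix $O(\cdot)$ terms refer to the operator norm. Their constants are absolute, and we fix $\eta$ at the end.

For $x,y\in\mathbb Z^d$, put $G_{xy}=\tilde k(x-y)$ and $T(u)_{xy}=\int e^{i(x-y)\cdot\omega}u\,d\omega$. Subscripts by sets denote submatrices. Every submatrix of $T(u)$ has norm at most $\|u\|_\infty$. The matrix $G$ has rank at most $N$. It is positive semidefinite, so
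$$\|G_{\mathcal X\mathcal Y}\|^2\le\|G_{\mathcal X\mathcal X}\|\,\|G_{\mathcal Y\mathcal Y}\|. \tag{5}$$

Let $u_0=1/(1+g)$ and $u_1=1/(1+g+\delta v_t)$. On every translate $\mathcal B'$ of $\mathcal B$, exactness gives
$$G_{\mathcal B'\mathcal B'}=T(u_1)_{\mathcal B'\mathcal B'}+O(\eta\delta)=I+O(\eta). \tag{6}$$

**Step 1: a Schur complement.** Let
$$Q(a,b)=ae_1+be_2+\big(\{0,\dots,t-1\}^2\times\{0,\dots,n-1\}^{d-2}\big),$$
a set of size $\Delta=t^2n^{d-2}$. With unions over $3\le j\le14$, define
$$\mathcal R=\bigcup_jQ(n,n-jt),\qquad\mathcal U=\bigcup_jQ(n-jt,n).$$
These sets lie just outside the right and upper sides of $\mathcal B$. Set
$$\Sigma=G_{\mathcal R\mathcal U}-G_{\mathcal R\mathcal B}\,G_{\mathcal B\mathcal B}^{-1}\,G_{\mathcal B\mathcal U}.$$
The submatrix of $G$ with rows $\mathcal B\cup\mathcal R$ and columns $\mathcal B\cup\mathcal U$ has rank $n^d+\operatorname{rank}\Sigma$. It suffices to show that $\operatorname{rank}\Sigma\ge\Delta$.

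**Step 2: the unspecified moments.** Let $\mathcal L=\{x\in\mathcal B:x_1<t\}$ and $\mathcal D=\{x\in\mathcal B:x_2<t\}$. Each of the sets
$$\mathcal R\cup\mathcal U,\qquad\mathcal R\cup(\mathcal B\setminus\mathcal L),\qquad\mathcal U\cup(\mathcal B\setminus\mathcal D)$$
lies in a translate of $\mathcal B$. So (6) controls every block in $\Sigma$ except $X=G_{\mathcal R\mathcal L}$ and $Z=G_{\mathcal D\mathcal U}$. By (5), $\|X\|,\|Z\|\le2$.

Call a coset of $\mathbb Z(e_1-e_2)$ a *line*. For $u\in\{u_0,u_1\}$, the matrices $T=T(u)$ and $T_{\mathcal B\mathcal B}^{-1}$ couple only points on the same line. No line meets both $\mathcal R\cup\mathcal U$ and $\mathcal L\cup\mathcal D$, since $x_1+x_2\ge2n-14t$ on the first set and $x_1+x_2<n+t$ on the second. With $T=T(u_1)$, we therefore have
$$G_{\mathcal R\mathcal B}=T_{\mathcal R\mathcal B}+XI_{\mathcal L\mathcal B}+O(\eta\delta),\qquad G_{\mathcal B\mathcal U}=T_{\mathcal B\mathcal U}+I_{\mathcal B\mathcal D}Z+O(\eta\delta).$$
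For the same reason, the two cross terms vanish when these are substituted in $\Sigma$. Thus $\Sigma=F(u_1)+O(\eta\delta)$, where
$$F(u)=\big[T_{\mathcal R\mathcal U}-T_{\mathcal R\mathcal B}T_{\mathcal B\mathcal B}^{-1}T_{\mathcal B\mathcal U}\big]-X\,(T_{\mathcal B\mathcal B}^{-1})_{\mathcal L\mathcal D}\,Z,\qquad T=T(u). \tag{7}$$

Let $V=T(v_t)$. We have $u_1-u_0=-\delta v_t+O(\eta\delta)$ uniformly. For both weights, $T_{\mathcal R\mathcal B}$ and $T_{\mathcal B\mathcal U}$ are $O(\eta)$. So the triple product in the bracket changes by $O(\eta\delta)$ from $u_0$ to $u_1$. The inverse $T_{\mathcal B\mathcal B}^{-1}$ changes by $\delta V_{\mathcal B\mathcal B}+O(\eta\delta)$. Hence
$$\Sigma=F(u_0)-\delta\,(V_{\mathcal R\mathcal U}+W)+O(\eta\delta),\qquad W=XV_{\mathcal L\mathcal D}Z. \tag{8}$$

**Step 3: $F(u_0)$ has rank at most $2\Delta$.** By Fejér–Riesz factorization, the restriction of $T(u_0)$ to a line is the covariance of a Gaussian autoregressive process of order at most $t$. Its Markov property has two consequences:

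- given at least $t$ consecutive values, the values on opposite sides of them are conditionally independent;
- the inverse covariance of consecutive values vanishes at distances greater than $t$.

On $\mathcal R$ we have $n\le x_1+x_2\le2n-t-2$. A line through $\mathcal R$ thus meets $\mathcal B$ in $2n-1-(x_1+x_2)>t$ consecutive points, and these separate $\mathcal R$ from $\mathcal U$. So the bracket in (7) is zero.

A nonzero entry $(x,y)$ of $(T_{\mathcal B\mathcal B}^{-1})_{\mathcal L\mathcal D}$ requires $|x_2-y_2|\le t$, and hence $x_2<2t$. At most $2\Delta$ rows are nonzero.

**Step 4: $W$ cannot cancel $V_{\mathcal R\mathcal U}$.** The entry $V_{xy}$ is $1$ if $x-y=\pm jt(e_1-e_2)$ with $3\le j\le14$, and is $0$ otherwise. Therefore $V_{\mathcal R\mathcal U}$ is a permutation matrix of size $12\Delta$, matching $Q(n,n-jt)$ with $Q(n-jt,n)$. Likewise, $V_{\mathcal L\mathcal D}$ is zero except for a permutation matrix between
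$$\mathcal L'=\bigcup_jQ(0,jt)\qquad\text{and}\qquad\mathcal D'=\bigcup_jQ(jt,0).$$
The nuclear norm of $W$ then satisfies
$$\|W\|_*\le\|G_{\mathcal R\mathcal L'}\|_F\,\|G_{\mathcal U\mathcal D'}\|_F\le\tfrac12\big(\|G_{\mathcal R\mathcal L'}\|_F^2+\|G_{\mathcal U\mathcal D'}\|_F^2\big).$$

Take $x\in\mathcal R$ and its match $y\in\mathcal U$, which share their last $d-2$ coordinates. The first two coordinates of $\mathcal L'-x$ lie in
$$(-n-t,\,-n+t)\times(-n+5t,\,-n+29t).$$
Those of $\mathcal D'-y$ lie in the same product with the factors exchanged. The two sets are disjoint. Since $n\ge30t$, they lie in a *single* translate $\mathcal B'$. By (5) and (6), for small $\eta$,
$$\sum_{z\in\mathcal L'}|G_{xz}|^2+\sum_{z\in\mathcal D'}|G_{yz}|^2\le\sum_{z\in\mathcal B'}|G_{0z}|^2\le G_{00}\,\|G_{\mathcal B'\mathcal B'}\|\le\tfrac98.$$
Summing over the $12\Delta$ pairs gives $\|W\|_*\le\frac{27}4\Delta$. So at most $9\Delta$ singular values of $W$ exceed $3/4$.

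**Step 5: conclusion.** By Steps 3 and 4, there is a subspace of dimension at least $12\Delta-2\Delta-9\Delta=\Delta$ on which $F(u_0)c=0$ and $\|Wc\|\le\frac34\|c\|$. On this subspace, (8) gives
$$\|\Sigma c\|\ge\delta\big(\tfrac14-O(\eta)\big)\|c\|.$$
For a small absolute $\eta$, the matrix $\Sigma$ is injective there. Hence $\operatorname{rank}\Sigma\ge\Delta$. ∎

### A.5 Proof of Proposition 3

Let $t=\lfloor r/14\rfloor\ge r/28$, $b=\min\{\eta,B/48\}$ and $\delta=be^{-\varphi(r)}$. Put $w=1/(1+\delta v_t)$. Then $\|\delta v_t\|_\varphi\le24b\le1/2$, so the logarithmic series gives $\|\log w\|_\varphi\le48b\le B$. Since $n\ge3r\ge30t$, Lemma A.2 applies with $g=0$. Take $c_0=\eta b$. ∎

### A.6 Proof of Proposition 4

**Upper bounds.** For $\epsilon>0$, let $r$ be the least positive integer with $3^de^{(3d+4)B}e^{-\varphi(r)}\le\epsilon$. Then $r\asymp\log(1/\epsilon)$ or $r\asymp\epsilon^{-1/\beta}$, respectively. If $n\ge4d(d+3B)r$, use Proposition 2. Otherwise, or if $\epsilon=0$, use (1).

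**Lower bound for finite smoothness.** Apply Proposition 3 with the largest integer $r\le n/3$ such that $c_0(1+r)^{-\beta}\ge\epsilon$. For small $\epsilon_0$ we have $r\ge14$ and $r\asymp\min\{n,\epsilon^{-1/\beta}\}$.

**A single analytic weight.** Let $t_i=14^i$ and $\delta_i=\zeta^{t_i}$, and define
$$1/w_*=1+\sum_{i\ge0}\delta_iv_{t_i}.$$
Choose $0<\zeta\le\eta/48$ so small that
$$\sum_i\|\delta_iv_{t_i}\|_\varphi\le24\sum_i(\zeta e^{14\rho})^{t_i}\le\min\{\eta,B/2\}.$$
Then $w_*\in\mathcal W(\varphi,B)$.

Fix $i$ and put $g=\sum_{l<i}\delta_lv_{t_l}$. This has degree at most $t_i$, and $\|g\|_\infty\le\eta$. The terms with $l>i$ sum to at most $48\zeta^{14t_i}\le\eta\delta_i$ in modulus. Also $\zeta^{2t_i}\le\eta\delta_i$. Lemma A.2 therefore gives $E_\epsilon(w_*,n)\ge t_i^2n^{d-2}$ whenever
$$t_i\le\min\Big\{\frac n{30},\ \frac{\log(1/\epsilon)}{2\log(1/\zeta)}\Big\}.$$
For $\epsilon\le\zeta^2$, the right side is at least $1$, and some admissible $t_i$ is within a factor $14$ of it. ∎

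### A.7 Proof of Proposition 5

Let $\varphi(x)=x$. Let $\mathcal A$ be the Banach space of real even functions with finite $\varphi$-norm and spectrum in $\{\tau_1\tau_2\ne0\}$. For $f\in\mathcal A$ and $s\in\mathbb R$, put
$$\psi=(H_1f+s\sin\omega_2,\ H_2f+s\sin\omega_1),\qquad h_m=e^{f+im\cdot\psi}.$$
For $m\in\{\pm1\}^2$, let $P_m$ be the Fourier projection onto the quadrant $\{m_1\tau_1<0,\ m_2\tau_2<0\}$. Define $\mathcal N(f,s)=\sum_mP_mh_m$.

The coefficients of $h_m$ are real, and $\hat h_{-m}(\tau)=\hat h_m(-\tau)$. So $\mathcal N$ is a smooth map from $\mathcal A\times\mathbb R$ to $\mathcal A$. On the quadrant of $P_m$ we have $1+m_1\operatorname{sgn}\tau_1+m_2\operatorname{sgn}\tau_2=-1$, so $\partial_f\mathcal N(0,0)=-I$. Expanding the exponential gives
$$\mathcal N(0,s)=s^2\cos\omega_1\cos\omega_2+O(s^3).$$
The implicit function theorem yields $f_s=s^2\cos\omega_1\cos\omega_2+O(s^3)$ with $\mathcal N(f_s,s)=0$. Fix a small $s\ne0$. The weight $w=e^{f_s}$ is analytic. It is not a product, since $\hat f_s(1,1)\ne0$.

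For large $n$, apply Lemma A.1 with $M=nI$, which gives $n^2$ nodes. The aliases $m=\pm e_j$ vanish as in A.3, because the term added to $\psi_j$ does not depend on $\omega_j$. The aliases $m\in\{\pm1\}^2$ vanish because $P_mh_m=0$. For $|m|=q\ge2$, we have $R_m\le e^{C'q-n(q-1)}$ with $C'$ independent of $n$. These terms sum to $O(e^{-n})$. ∎

### A.8 Proof of Proposition 6

Let $T_q$ be the Chebyshev polynomial. The function $T_q(\cos(u/2)/\cos(\alpha/2))^2$ is a nonnegative even trigonometric polynomial of degree $q$. It is at most $1$ for $\alpha\le|u|\le\pi$, and at least $e^{\alpha q}/4$ at $0$. Its mean is at least its maximum divided by $2q+1$.

Normalize it to a probability density $J$ on $\mathbb T$. The mass of $J$ outside $[-\alpha,\alpha]$ is then $\xi\le12qe^{-\alpha q}$. We may assume $\xi\le1/4$, since $|k-\tilde k|\le3k(0)$ always.

Write $\tau=\tau_0+\theta$, where $\tau_0\in\mathbb Z^d$, $|\tau_0|\le n-1-q$ and $|\theta|\le1/2$. Let $g_j$ be the periodic extension of $e^{i\theta_ju}$ from $(-\pi,\pi]$. Put
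$$b_j=\int_{-\pi}^{\pi} J(u)\cos(\theta_ju)\,du\ge\tfrac12,\qquad p_j=(g_j*J)/b_j.$$
Then $|p_j|\le2$, and $|p_j(u)-e^{i\theta_ju}|\le4\xi$ for $|u|\le\pi-\alpha$. Thus $p(\omega)=e^{i\tau_0\cdot\omega}\prod_jp_j(\omega_j)$ satisfies
$$|p(\omega)-e^{i\tau\cdot\omega}|\le C_d\big(\xi+\mathbf 1\{|\omega|>\pi-\alpha\}\big),\qquad\omega\in\mathbb R^d. \tag{9}$$
The polynomial $p$ has degree below $n$. By Cauchy–Schwarz, its coefficients have $\ell^1$-norm at most $2^d(2q+1)^{d/2}$. Hence $|\int p\,d\mu-\int p\,d\nu|\le C_dq^{d/2}\epsilon k(0)$.

It remains to bound the mass of $\nu$ near the boundary. Let $\chi=J*\mathbf 1\{\pi-2\alpha<|u|\le\pi\}$. Then $0\le\chi\le1$, with $\chi\ge3/4$ for $\pi-\alpha<|u|\le\pi$ and $\chi\le\xi$ for $|u|\le\pi-3\alpha$. By Fejér–Riesz, $\chi$ is the squared modulus of a polynomial of degree below $n$. Exactness then gives
$$\tfrac34\,\nu\{|\omega_j|>\pi-\alpha\}\le2\int\chi(\omega_j)\,d\mu\le2\xi k(0)+2\mu\{|\omega|>\pi-3\alpha\}.$$
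Integrate (9) against $\mu$ and $\nu$, and take real parts. ∎

### A.9 Proof of Proposition 7

We may assume $\phi(0)>0$. Put $p=\phi(e^{i(\omega_1+\omega_2)})$. Then $f+i\psi_1=f+i\psi_2=-2\log p$. With $j=m_1+m_2$, this gives $h_m=\bar p^{\,j-1}p^{-j-1}$. The spectrum of $h_m$ consists of points $(l,l)$, and $l\ge-r(j-1)$ when $j\ge1$.

By (3), the alias $m$ contributes at lag $\tau$ only if
$$-\tau=(nm_1-rm_2+l,\ \ rm_1+nm_2+l)$$
for such an $l$. We check that this forces $|\tau|\ge n$ when $m\ne0$.

- If $j=0$, the two coordinates differ by $2n|m_1|\ge2n$.
- If $j\ge1$ and $m_2\ge1$, the second coordinate is at least $(n-r)m_2+r\ge n$.
- If $j\ge1$ and $m_2\le0$, then $m_1\ge1$, and the first coordinate is at least $(n-r)m_1-2rm_2+r\ge n$.

The case $j\le-1$ follows by conjugation. Only $m=0$ contributes for $|\tau|<n$, so $\tilde K=K$. ∎
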